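# SPANSCAN: FALSE-DISCOVERY CONTROL FOR SPANS CHOSEN IN HINDSIGHT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A betting monitor for hallucinations scores a span of text by the factor its wealth gains inside that span. This score is an e-value when the span is named in advance, but a deployed system has to read its spans off the wealth path. We determine what that hindsight costs. For any test supermartingale with $m$ permitted starting points, the gains on disjoint spans chosen after seeing the whole path are jointly dominated by $m$ independent Pareto variables. Every monotone test for independent p-values therefore stays valid after maximizing over all segmentations, and the number of possible endpoints never enters. We apply this to SpanScan, which reports as many disjoint spans as possible, $R$ of them, each with gain at least $m/(\alpha R)$. Its worst-case false discovery rate under conditionally valid bets lies between $\alpha\log(1/\alpha)$ and $\alpha+\alpha\log(1/\alpha)$. With independent checkpoints the worst case is exactly $\alpha$, by a form of Ville's inequality whose threshold may depend on the future.

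## 1 INTRODUCTION

SeqGuard (Anonymous, 2026) watches a language model's output by betting against its faithfulness at successive checkpoints. It also uses the bets to locate errors. The wealth gained inside a span serves as that span's e-value, and e-BH (Wang & Ramdas, 2022) controls the false discovery rate (FDR) over a list of spans. The list is taken as given, and in the experiments its hallucinated entries come from human annotation.

Without annotations, the natural choice is to report the stretches where wealth climbed. *What guarantee survives when the spans are chosen by looking at the wealth?* The selected gains are no longer e-values, and existing tools offer three repairs. One can apply e-BH to every possible span, paying for both endpoints. One can form a p-value from the best span at each of the $m$ starts and pay the arbitrary-dependence factor $H_m\sim\log m$. Or one can use the fact that the bets share a filtration, which reduces the correction for Simes' test to $\kappa_m\sim\log\log m$ (Tavyrikov et al., 2026). Each repair adds a factor that grows with the search.

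We show that no such factor is needed. Spans in a disjoint report compete for the same bets, and awarding a bet to its best claimant afterwards is never more useful than giving each claimant an independent one.

**Contributions.** **(1)** We prove that disjoint spans chosen in hindsight are dominated by independent p-values, for every test supermartingale and every monotone statistic (Theorem 1). **(2)** We bound the FDR of the resulting scan independently of the size of the search (Theorem 2), and prove exact control for independent checkpoints (Theorem 3). **(3)** We show that the bounds are tight and identify what changes when detectors are fused (§3.4, §4).

## 2 RELATED WORK

**Scanning and localization.** Karlin & Altschul (1993) give asymptotic laws for several high-scoring segments of an i.i.d. sequence. Siegmund et al. (2011) control FDR for scans using a Poisson model for the false discoveries. Wei et al. (2026) and Davis & Walther (2026) treat FDR for change points. Gablenz & Sabatti (2023) select disjoint regions by e-values, with a threshold proportional to the total number of candidate regions. Our rule has their form, with the number of starts in place of that total.

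**Running maxima of e-processes.** The closest work is Tavyrikov et al. (2026). They prove that $\kappa_m\sim\log\log m$ is the sharp Simes correction for $m$ e-processes in a common filtration. Their Proposition 2.5 gives domination by independent p-values when the processes move one at a time or conditionally independently. They also show that comonotone moves can break Simes' test. Here all open spans move together, and ownership of a bet is decided after it is settled. One step of our proof is their idea of tracking the rejection probability under an independent continuation. The step that handles a new start is the additional ingredient.

**Disjoint occurrence and self-consistency.** For independent bets, Theorem 1 belongs to the family of disjoint-occurrence inequalities (van den Berg & Kesten, 1985; Baron & Kahn, 2019), and our proof resembles the classical splitting argument. Our theorem needs no product structure. The passage from a Simes bound to an FDR bound, and the adversary that makes it tight, are due to Su (2018). Theorem 3 follows the self-consistency scheme of Blanchard & Roquain (2008), with Lemma 1 supplying the dependence condition.

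## 3 METHOD

### 3.1 SETTING

Lay the checkpoints of a corpus end to end as $t=1,\dots,n$. Checkpoint $t$ has a payoff $e_t\in[0,\infty)$, adapted to a filtration $(\mathcal F_t)$. A dummy payoff of zero between outputs keeps reported spans from crossing them. A fixed, unknown set $\mathcal H_0$ of checkpoints is *faithful*.

**Assumption 1** (Conditionally valid bets). *For every $t\in\mathcal H_0$, $\mathbb E[e_t\mid\mathcal F_{t-1}]\le1$.*

This is the property used in SeqGuard's span-level argument. Unfaithful payoffs are unrestricted.

Fix *starts* $s_1<\dots<s_m$, for example every checkpoint. A *span* is an interval $I=\{s_k,\dots,t\}$ with any end $t\ge s_k$, and its *gain* is
$$E_I=\prod_{u\in I}e_u .$$
A *report* $\mathcal R$ is a set of pairwise disjoint spans. A span is *false* if it lies inside $\mathcal H_0$. The false discovery proportion $\mathrm{FDP}(\mathcal R)$ is the fraction of false spans in $\mathcal R$, and is zero for the empty report. FDR is its expectation.

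Let $m_0$ be the number of faithful starts. We assume $m_0\ge1$, since otherwise no span is false. Fix $\alpha\in(0,1)$ and put $a=\alpha m_0/m$.

### 3.2 FROM WEALTH TO A REPORT

**The rule.** Call a report *self-consistent* if
$$E_I\ \ge\ \frac{m}{\alpha|\mathcal R|}\qquad\text{for every }I\in\mathcal R. \tag{1}$$
SpanScan returns any self-consistent report of the largest possible size $R^*$.

**What it finds.** Every span with gain at least $m/(\alpha(R^*+1))$ meets a reported span, because otherwise it could be added. So if $r$ disjoint hallucinations each have gain at least $m/(\alpha r)$, the report meets all of them.

**Computation.** Let $N(x)$ be the largest number of disjoint spans with gain at least $x$. Choosing the earliest-ending span at each stage is optimal, so one pass of a restarted CUSUM (Page, 1954) computes $N(x)$. Begin with $C=0$. At checkpoint $t$, replace $C$ by $\max(C,1)$ if $t$ is a start, and then multiply by $e_t$. If $C\ge x$, count a span and reset $C$ to zero. Since $r\mapsto N(m/(\alpha r))$ is nondecreasing, iterating this map from $r=m$ until it is stationary or zero gives $R^*$.

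### 3.3 VALIDITY IN HINDSIGHT

The *profile* $v(\mathcal R)\in[1,\infty)^{m_0}$ has one coordinate per faithful start. That coordinate is $\max(1,E_I)$ if $\mathcal R$ has a false span $I$ starting there, and is $1$ otherwise. Let $X_1,X_2,\dots$ be independent standard Pareto variables, so that $\mathbb P(X_k\ge x)=1/x$ for $x\ge1$ and $1/X_k$ is uniform. A set $A$ is *increasing* if $v\in A$ and $v'\ge v$ coordinatewise imply $v'\in A$.

**Theorem 1** (Domination by independent p-values). *Under Assumption 1, for every increasing Borel set $A\subseteq[1,\infty)^{m_0}$,*
$$\mathbb P\big(v(\mathcal R)\in A\text{ for some report }\mathcal R\big)\ \le\ \mathbb P\big((X_1,\dots,X_{m_0})\in A\big).$$
*Equivalently, for every nondecreasing Borel function $F$, $\max_{\mathcal R}F(v(\mathcal R))$ is stochastically dominated by $F(X_1,\dots,X_{m_0})$.*

With one start this is Ville's inequality (Ville, 1939). The proof (Appendix A.1) replaces the Pareto variables by real bets, one checkpoint at a time. Disjointness is essential. If $e_1=\dots=e_{n-1}=1$, overlapping spans could all claim the same final payoff.

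Let $V(x)$ be the largest number of disjoint false spans with gain at least $x$.

**Corollary 1** (Simes and Fisher for spans). *Under Assumption 1, for $u\in(0,1)$,*
$$\mathbb P\Big(V\Big(\frac{m_0}{ur}\Big)\ge r\text{ for some }r\ge1\Big)\le u. \tag{2}$$
*If all checkpoints are faithful and $k\le m$, the maximum of $\sum_{I\in\mathcal R}\log E_I$ over reports with at most $k$ spans is stochastically dominated by the sum of the $k$ largest of $m$ independent standard exponentials.*

The second statement gives a finite-sample test for an output containing several separate hallucinations. The first leads to FDR control.

**Theorem 2** (FDR under conditional validity). *Under Assumption 1, with maxima taken over self-consistent reports and $\max\emptyset=0$,*
$$\mathbb E\Big[\max_{\mathcal R}\mathrm{FDP}(\mathcal R)\Big]\le a+a\log\frac1a,$$
*and for every integer $1\le R_0\le m$,*
$$\mathbb E\Big[\max_{|\mathcal R|\ge R_0}\mathrm{FDP}(\mathcal R)\Big]\le a+\sqrt{\frac a{R_0}}.$$

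The maximum is inside the expectation, so an analyst may read the text and choose any report that satisfies (1). The second bound shows that the logarithm comes from small reports. An FDR of $0.1$ is guaranteed by $\alpha=0.02$, or by $\alpha=0.072$ if reports with fewer than 100 spans are withheld.

### 3.4 INDEPENDENT CHECKPOINTS, AND FUSION

SeqGuard fuses detectors at span level by averaging their gains. Given payoff vectors $\mathbf e_t=(e_t^{(1)},\dots,e_t^{(d)})$, we therefore also allow
$$E_I=\frac1d\sum_{j=1}^d\prod_{u\in I}e_u^{(j)}. \tag{3}$$

**Assumption 2** (Independent checkpoints). *The faithful vectors $\mathbf e_t$ are mutually independent and jointly independent of the unfaithful ones. For each $t\in\mathcal H_0$ and each $j$, we have $\mathbb E e_t^{(j)}\le1$ and $\mathrm{Cov}(e_t^{(j)},f(\mathbf e_t))\ge0$ for all bounded nondecreasing Borel $f$.*

The covariance condition is automatic for one detector. It also holds for independent detectors, and for several nonincreasing calibrators applied to one p-value.

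**Theorem 3** (Exact FDR control). *Under Assumption 2, SpanScan has $\mathrm{FDR}\le\alpha m_0/m$, however it chooses among the largest self-consistent reports.*

The difficulty is that the threshold in (1) depends on the bets it judges, and on later ones. Larger payoffs can only lower it, and this turns out to be enough.

**Lemma 1** (Ville's inequality with an anticipating threshold). *Let $\mathbf e_1,\dots,\mathbf e_\ell$ be faithful and satisfy Assumption 2, and let $M=\max_{1\le t\le\ell}E_{\{1,\dots,t\}}$. Let $g=g(\mathbf e_1,\dots,\mathbf e_\ell)$ be a positive, coordinatewise nonincreasing Borel function taking finitely many values. Then*
$$\mathbb E\big[g\,\mathbf 1\{M\ge g\}\big]\le1.$$

The lemma does not follow from positive regression dependence (Benjamini & Yekutieli, 2001), which fails here. Let $e_1$ equal $2$ or $8$ with probabilities $1/4$ and $1/16$, and $0$ otherwise. Let $e_2$ be independent and uniform on $\{0,2\}$. Then $\mathbb P(e_2=2\mid M\ge4)=5/6$, while $\mathbb P(e_2=2\mid M\ge8)=1/2$. Stronger evidence at the first start makes evidence at the second less likely.

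Without independence, fusion can break Theorem 1 (§4). Disjointness still removes the $\log\log m$ correction.

**Proposition 1** (Fusion under conditional validity). *Suppose every detector satisfies Assumption 1 in the same filtration, and use the gains (3). For $u<1/3$, the probability in (2) is at most $u/(1-3u)$. The expected maximum FDP over self-consistent reports is at most $4a+a\log(1/a)$.*

## 4 TIGHTNESS

**Proposition 2** (Matching examples). *Fix $\alpha\in(0,1)$.*

1. *For every $m$ and every bounded, continuous, nondecreasing $F$, the supremum of $\mathbb E\max_{\mathcal R}F(v(\mathcal R))$ over fully faithful models with $m$ starts satisfying Assumption 1 is $\mathbb EF(X_1,\dots,X_m)$.*
2. *For every $m$, some model satisfying Assumption 2 gives SpanScan an FDR of exactly $\alpha$.*
3. *Some model satisfying Assumption 1 gives SpanScan an FDR above $\alpha\log(1/\alpha)$.*
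4. *For every $n$, with every checkpoint a faithful start, there are two detectors satisfying Assumption 1 for which some span has fused gain at least $(n+1)/2$ almost surely.*

The last item rules out Theorem 1 for the gains (3), even if every $X_k$ is multiplied by a fixed constant. Table 1 compares the guarantees.

Table 1: Guarantees for $R$ spans chosen from the data, with one detector. The first three rows are what earlier results give when applied to this problem.

| Method | Required gain | FDR bound | Assumption |
|---|---|---|---|
| e-BH over all spans | $\#\{\text{spans}\}/(\alpha R)$ | $\alpha$ | 1 |
| Arbitrary-dependence correction | $mH_m/(\alpha R)$ | $\alpha$ | 1 |
| Common filtration with Su's bound | $m/(\alpha R)$ | $\alpha+\kappa_m\alpha\log(1/\alpha)$ | 1 |
| Theorem 2 | $m/(\alpha R)$ | $\alpha+\alpha\log(1/\alpha)$ | 1 |
| Theorem 3 | $m/(\alpha R)$ | $\alpha$ | 2 |

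## 5 DISCUSSION AND LIMITATIONS

**Calibration.** The results need conditionally valid bets, so they do not certify SeqGuard's marginally calibrated variant. If a prefix scorer stays low after an error, the affected checkpoints must be counted as unfaithful. The number $m$ must be fixed before the payoffs are seen.

**What counts as a discovery.** A span is correct if it touches an unfaithful checkpoint, and one long hallucination may yield several spans. One can impose a maximum length, a minimum gap, or a cap per output. Theorem 2 is unaffected, and the proof of Theorem 3 applies to any fixed class of reports that contains the empty report.

**Power.** Tightness here is worst-case. With weak bets, neighboring starts are nearly redundant, and a sparser set of starts may do better. We report no experiments.

## 6 CONCLUSION

A monitor can choose its spans from its own wealth path. If the spans are disjoint, the whole search costs no more than one independent p-value per permitted start, at any length and however the bets adapt to the past.

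## REFERENCES

Anonymous. SeqGuard: Length-independent stopping for streaming hallucination detection. Under review, 2026.

J. D. Baron and J. Kahn. A natural extension of the BK inequality. arXiv preprint, 2019.

Y. Benjamini and D. Yekutieli. The control of the false discovery rate in multiple testing under dependency. *Annals of Statistics*, 29, 2001.

J. van den Berg and H. Kesten. Inequalities with applications to percolation and reliability. *Journal of Applied Probability*, 22, 1985.

G. Blanchard and E. Roquain. Two simple sufficient conditions for FDR control. *Electronic Journal of Statistics*, 2, 2008.

L. Davis and G. Walther. An optimal false discovery rate controlling procedure for changepoint detection. arXiv:2608.00219, 2026.

L. E. Dubins and G. Schwarz. A sharp inequality for sub-martingales and stopping-times. *Astérisque*, 157–158, 1988.

P. Erdős and P. Tetali. Representations of integers as the sum of $k$ terms. *Random Structures & Algorithms*, 1, 1990.

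P. Gablenz and C. Sabatti. Catch me if you can: Signal localization with knockoff e-values. arXiv:2306.09976, 2023.

S. Karlin and S. F. Altschul. Applications and statistics for multiple high-scoring segments in molecular sequences. *PNAS*, 90, 1993.

E. S. Page. Continuous inspection schemes. *Biometrika*, 41, 1954.

D. O. Siegmund, N. R. Zhang, and B. Yakir. False discovery rate for scanning statistics. *Biometrika*, 98, 2011.

R. J. Simes. An improved Bonferroni procedure for multiple tests of significance. *Biometrika*, 73, 1986.

V. Strassen. The existence of probability measures with given marginals. *Annals of Mathematical Statistics*, 36, 1965.

W. J. Su. The FDR-linking theorem. arXiv:1812.08965, 2018.

Y. Tavyrikov, J. J. Goeman, and R. de Heide. E-processes in a common filtration: A dependence structure for merging p-values. arXiv:2612.26661, 2026.

J. Ville. *Étude critique de la notion de collectif*. Gauthier-Villars, 1939.

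R. Wang and A. Ramdas. False discovery rate control with e-values. *Journal of the Royal Statistical Society B*, 84, 2022.

Z. Wei, Y. Bao, H. Ren, and N. Chen. Interval localization for multiple change-points with error rate control. arXiv:2610.10271, 2026.

## A PROOFS

### A.1 PROOF OF THEOREM 1

Set every unfaithful payoff to zero and discard the unfaithful starts. The false spans of any report form a report in this new model, with the same profile. We may therefore assume that all checkpoints are faithful and $m_0=m$.

Put $s_{m+1}=n+1$. Let $Q,X_1,\dots,X_m$ be independent standard Pareto variables, independent of $\mathcal F_n$. Take $1\le k\le m$, $s_k-1\le t\le s_{k+1}-1$ and $z\ge0$, and consider the sequence
$$(e_1,\dots,e_t,z)\qquad\text{with starts }s_1,\dots,s_k\text{ only}.$$
Let $\mathcal V_{k,t}(z)\subseteq[1,\infty)^k$ be the finite set of profiles of its reports. Define
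$$B_{k,t}(z)=\big\{(v,X_{k+1},\dots,X_m)\in A\text{ for some }v\in\mathcal V_{k,t}(z)\big\},\qquad \beta_{k,t}=\mathbb P\big(B_{k,t}(Q)\big).$$
Since $A$ is increasing, $B_{k,t}(z)$ increases with $z$.

At the beginning, $\mathcal V_{1,s_1-1}(Q)=\{1,Q\}$, so $\beta_{1,s_1-1}=\mathbb P((X_1,\dots,X_m)\in A)$. At the end, $\mathcal V_{m,n}(Q)$ contains every real profile, so $\beta_{m,n}$ is at least the probability to be bounded. It remains to show that $\beta$ does not increase under either of the two moves that lead from $(1,s_1-1)$ to $(m,n)$.

**A bet is settled.** We claim that $\beta_{k,t}\le\beta_{k,t-1}$ for $s_k\le t<s_{k+1}$.

Take $z\ge1$ and a report for $(e_1,\dots,e_t,z)$. Position $t+1$ is not among the permitted starts, so a span containing it also contains $t$. Merging these two positions gives a report for $(e_1,\dots,e_{t-1},e_tz)$, and no gain decreases. Hence
$$B_{k,t}(Q)\subseteq B_{k,t-1}(e_tQ).$$

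Condition on $\mathcal F_{t-1}$ and all the $X_i$. The set of $z$ for which $B_{k,t-1}(z)$ holds is a half-line with some left endpoint $x\in[0,\infty]$, where $x=\infty$ means that it is empty. The variable $Q$ falls in it with conditional probability $\min(1,1/x)$. For $0<x<\infty$, integrating first over $Q$ gives
$$\mathbb P(e_tQ\ge x\mid\mathcal F_{t-1},X)=\mathbb E\big[\min(1,e_t/x)\mid\mathcal F_{t-1},X\big]\le\min(1,1/x).$$
The cases $x=0$ and $x=\infty$ are immediate. This proves the claim.

**A start opens.** We claim that $\beta_{k+1,t}\le\beta_{k,t}$ for $k<m$ and $t=s_{k+1}-1$.

Condition on $\mathcal F_t$ and $Y=(X_{k+2},\dots,X_m)$. Let $\mathcal U\subseteq[1,\infty)^k$ be the set of profiles of reports for $(e_1,\dots,e_t)$. A report for $(e_1,\dots,e_t,z)$ either does not use the new start or contains the singleton $\{t+1\}$. In the second case, disjointness confines its other spans to $\{1,\dots,t\}$. Therefore $B_{k+1,t}(Q)=\{Q\in H'\cup H''\}$, where
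$$H'=\{z\ge1:(v,1,Y)\in A\text{ for some }v\in\mathcal V_{k,t}(z)\},$$
$$H''=\{z\ge1:(v,z,Y)\in A\text{ for some }v\in\mathcal U\}.$$
Both sets are half-lines, so one contains the other. The conditional probability of $B_{k+1,t}(Q)$ is thus the larger of their Pareto measures.

On the other hand, $X_{k+1}\ge1$ and $\mathcal U\subseteq\mathcal V_{k,t}(Q)$ give
$$B_{k,t}(Q)\supseteq\{Q\in H'\}\cup\{X_{k+1}\in H''\}.$$
The conditional probability of this event is at least each of the two measures. This proves the claim.

The statement about $F$ follows by taking $A=\{F\ge c\}$. ∎

### A.2 PROOF OF COROLLARY 1 AND THEOREM 2

Simes (1986) proved that the order statistics of $m_0$ independent uniforms satisfy
$$\mathbb P\big(U_{(r)}\le ur/m_0\text{ for some }r\big)=u.$$
Apply Theorem 1 to the set of vectors that, for some $r$, have at least $r$ coordinates of size at least $m_0/(ur)$. This gives (2). For the rest of the corollary, let $F$ be the sum of the logarithms of the $k$ largest coordinates.

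The first bound of Theorem 2 follows by Su's argument. Let $D$ be the maximum FDP and let $y\in(a,1]$. If $D\ge y$, some nonempty self-consistent report has $r\ge y|\mathcal R|$ false spans. Each has gain at least
$$\frac m{\alpha|\mathcal R|}\ge\frac{my}{\alpha r}=\frac{m_0}{(a/y)\,r}. \tag{4}$$
By (2), $\mathbb P(D\ge y)\le a/y$. Hence $\mathbb ED\le a+\int_a^1(a/y)\,dy=a+a\log(1/a)$.

For the second bound, every self-consistent report of size at least $R_0$ has FDP at most $F(v(\mathcal R))$, where
$$F(v)=\max_{R_0\le r\le m}\frac1r\,\#\Big\{i:v_i\ge\frac m{\alpha r}\Big\}.$$
By Theorem 1 it suffices to bound $\mathbb EF(X)$.

Let $Z_r=\#\{i\le m_0:X_i\ge m/(\alpha r)\}$, which has law $\mathrm{Bin}(m_0,\alpha r/m)$. Given $Z_m,\dots,Z_r$, the variable $Z_{r-1}$ has law $\mathrm{Bin}(Z_r,(r-1)/r)$. So $L_r=Z_r/r-a$ is a mean-zero martingale as $r$ decreases, and $\mathbb EL_{R_0}^2\le a/R_0$.

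We finish with an inequality of Dubins & Schwarz (1988), whose short proof we include. Put $L^*=\max(0,L_m,\dots,L_{R_0})$. Doob's inequality gives $\lambda\,\mathbb P(L^*\ge\lambda)\le\mathbb E[L_{R_0};L^*\ge\lambda]$ for $\lambda>0$. Integrating over $\lambda$ yields $\mathbb E(L^*)^2\le2\,\mathbb E[L^*L_{R_0}]$, that is, $\mathbb E(L^*-L_{R_0})^2\le\mathbb EL_{R_0}^2$. Therefore
$$\mathbb EF(X)-a\ \le\ \mathbb EL^*=\mathbb E(L^*-L_{R_0})\ \le\ \sqrt{a/R_0}.\qquad∎$$

### A.3 PROOF OF LEMMA 1 AND THEOREM 3

For each value $x$ of $g$, let $\tau_x$ be the first $t\le\ell$ with $E_{\{1,\dots,t\}}\ge x$, and $\infty$ if there is none. Then
$$\mathbb E[g\mathbf 1\{M\ge g\}]=\sum_{x}\sum_{t\le\ell}x\,\mathbb P(\tau_x=t,\ g=x)\le\frac1d\sum_{j=1}^d\sum_x\sum_{t\le\ell}\mathbb E\Big[\prod_{u\le t}e_u^{(j)};\ \tau_x=t,\ g=x\Big]. \tag{5}$$
Fix $j$. We show that its double sum is at most one.

Let $\tilde{\mathbf e}_u$ have the law of $\mathbf e_u$ reweighted by $e_u^{(j)}/\mathbb Ee_u^{(j)}$. If that mean is zero, take $\tilde{\mathbf e}_u=\mathbf e_u$. The covariance condition says that $\mathbb Ef(\tilde{\mathbf e}_u)\ge\mathbb Ef(\mathbf e_u)$ for all bounded nondecreasing $f$. By the theorem of Strassen (1965), this ordering is equivalent to the existence of a coupling with $\tilde{\mathbf e}_u\ge\mathbf e_u$ coordinatewise. Choose such couplings independently over $u$, and set
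$$\omega^t=(\tilde{\mathbf e}_1,\dots,\tilde{\mathbf e}_t,\mathbf e_{t+1},\dots,\mathbf e_\ell).$$
The sequence $\omega^t$ is nondecreasing in $t$.

Let $\tilde\tau_x$ be the crossing time computed from $\tilde{\mathbf e}_1,\dots,\tilde{\mathbf e}_\ell$. The event $\{\tau_x=t\}$ depends only on the first $t$ vectors, and every mean is at most one. A change of measure therefore gives
$$\mathbb E\Big[\prod_{u\le t}e_u^{(j)};\ \tau_x=t,\ g=x\Big]\le\mathbb P\big(\tilde\tau_x=t,\ g(\omega^t)=x\big).$$

The events on the right are disjoint over pairs $(x,t)$. This is clear for equal $x$. Suppose the events for $(x,t)$ and $(x',t')$ both hold with $x<x'$. A higher level is crossed no earlier, so $t\le t'$. Then $\omega^t\le\omega^{t'}$, which forces $x=g(\omega^t)\ge g(\omega^{t'})=x'$, a contradiction. Each double sum in (5) is thus at most one, proving the lemma.

For the theorem, put $g=m/(\alpha\max(R^*,1))$. Raising a payoff preserves the self-consistency of every report, so $g$ is nonincreasing in all payoffs. For a faithful start $s$, let $M_s$ be the largest gain of a false span starting at $s$. Reported spans have distinct starts, so every largest self-consistent report satisfies
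$$\mathrm{FDP}\le\frac\alpha m\sum_{\text{faithful starts }s}g\,\mathbf 1\{M_s\ge g\}.$$
For each $s$, condition on all payoffs outside the longest faithful interval beginning at $s$. The payoffs inside it keep their joint law, so Lemma 1 bounds the expectation of that summand by one. There are $m_0$ summands. ∎

### A.4 PROOF OF PROPOSITION 1

We use a sequential version of the disjointness bound of Erdős & Tetali (1990). Fix faithful starts $b_1<\dots<b_r$ and put $b_{r+1}=n+1$. Let $G_i$ be the event that some false span starting at $b_i$ and ending before $b_{i+1}$ has gain at least $x$. Then $G_i\in\mathcal F_{b_{i+1}-1}$.

The fused gain from $b_i$, set to zero from the first unfaithful checkpoint onward, is a nonnegative supermartingale with value one at time $b_i-1$. Ville's inequality gives $\mathbb P(G_i\mid\mathcal F_{b_i-1})\le1/x$, and so $\mathbb P(\bigcap_iG_i)\le x^{-r}$. Disjoint false spans at these starts, each with gain at least $x$, require every $G_i$. Hence
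$$\mathbb P(V(x)\ge r)\le\binom{m_0}{r}x^{-r}.$$

At $x=m_0/(ur)$ this is at most $u^rr^r/r!$. Successive terms of $r^r/r!$ have ratio $(1+1/r)^r<3$, so $r^r/r!\le3^{r-1}$. Summing over $r$ gives $u/(1-3u)$.

By (4), the maximum FDP $D$ satisfies $\mathbb P(D\ge y)\le a/(y-3a)$ for $y>3a$. If $4a\le1$, then
$$\mathbb ED\le4a+\int_{4a}^1\frac{a\,dy}{y-3a}\le4a+a\log\frac1a.$$
If $4a>1$, the bound is trivial. ∎

### A.5 PROOF OF PROPOSITION 2

Given a grid $1=y_0<y_1<\dots<y_L$, a *ladder* is a block of $L+1$ independent faithful payoffs whose only start is its first position. For $i\le L$, payoff $i$ equals $y_i/y_{i-1}$ with probability $y_{i-1}/y_i$, and is zero otherwise. The last payoff is zero. The best gain in a ladder, floored at one, has the law of a Pareto variable rounded down to the grid. No span with positive gain leaves the block.

**Item 1.** Concatenate $m$ independent ladders. The best spans of the blocks are disjoint, so the maximum of $F$ is its value at $m$ independent rounded Pareto variables. Refine and extend the grid, and apply dominated convergence. Theorem 1 gives the reverse inequality.

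**Item 2.** Use $m$ independent ladders whose grid points above one are $m/(\alpha r)$ for $1\le r\le m$. Every reported span is false. The report is nonempty exactly on the Simes event, which has probability $\alpha$.

**Item 3.** We adapt the adversary of Su (2018). Use $m-K$ ladders on the same grid, followed by $K$ unfaithful checkpoints, each of them a start. Let $J$ be the least $r$ such that some ladder reaches $m/(\alpha r)$, or $\infty$ if there is none. If $J\le K$, give the first $J-1$ unfaithful checkpoints payoff $m/\alpha$. All other unfaithful payoffs are zero. Assumption 1 holds because these checkpoints come last.

On $\{J\le K\}$ we have $R^*\ge J$, and at most $J-1$ reported spans are correct. Thus $\mathrm{FDP}\ge1/J$. For fixed $r$ and $K$, as $m\to\infty$,
$$\mathbb P(J>r)=(1-\alpha r/m)^{m-K}\to\exp(-\alpha r).$$
Letting $m\to\infty$ and then $K\to\infty$, the supremum of the FDR is at least
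$$\sum_{r\ge1}\frac{\exp(-\alpha(r-1))-\exp(-\alpha r)}r=(\exp(\alpha)-1)\log\frac1{1-\exp(-\alpha)}>\alpha\log\frac1\alpha.$$

**Item 4.** Put $C_0^{(1)}=C_0^{(2)}=1$ and $C_t^{(j)}=\max(1,C_{t-1}^{(j)}e_t^{(j)})$. This is detector $j$'s best gain over spans ending at $t$, floored at one.

Suppose the two values at time $t-1$ are $t$ and $1$, in either order. Choose detector $j$ with probability $C_{t-1}^{(j)}/(t+1)$, pay it $(t+1)/C_{t-1}^{(j)}$, and pay the other zero. Both payoffs have conditional mean one, and the new values are $t+1$ and $1$. By induction, one detector has a span of gain $n+1$ ending at $n$. The fused gain of that span is at least $(n+1)/2$. ∎
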